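# The Asymptotic Regret of Exactly Fair Online Policy Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Doroudi, Thomas and Brunskill call a selection rule fair if no policy is more likely to be returned than the best one. We impose this requirement on every round of an online learner that chooses among $k$ policies with returns in $[0,1]$. For any weakly closed class of environments on a compact trajectory space, we construct a learner that is exactly fair in every environment, inside or outside the class. On the class, its regret is at most $160\sqrt{kT}$ and at most $(c+o(1))\ln T$. The constant $c$ is the value of the Graves–Lai program with one added constraint: policies of equal value are explored equally. Under a regularity condition on the environment, no consistent fair learner has a smaller constant. Fairness is therefore asymptotically free at regular environments unless suboptimal policies tie. We prove the corresponding result for the stronger requirement that all selection probabilities be ordered by value. For Bernoulli returns, even that requirement is compatible with the Lai–Robbins constant. The asymptotic construction is an existence result and is not practical.

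## 1 INTRODUCTION

We study *online policy selection*, in which a learner repeatedly deploys one of several policies and observes the resulting trajectory. For a single choice made from historical data, Doroudi et al. (2017) asked for a rule that is correct in the limit and that, at every sample size, returns the best policy at least as often as any other. They showed that importance sampling and Monte Carlo selection both violate the second property, which they called fairness. Their sufficient conditions for it involve the unknown gap between the policies.

When the learner gathers its own data, every round is a selection, including the rounds spent exploring. We determine the asymptotic cost of making all of these selections fair, with no knowledge of the gaps and no probability of failure. We also treat *order-fairness*, under which a better policy is always at least as likely as a worse one.

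Our results concern finitely many policies, bounded returns and any weakly closed class of environments on a compact trajectory space. This includes nonparametric bandits and tabular episodic Markov decision processes (MDPs).

- **Lower bound.** Fairness mentions only the best policy, but it forces any two policies of equal value to be played with equal probability (Theorem 4.1). Each notion of fairness thus adds linear constraints to the program of Graves and Lai (1997). At regular environments (Definition 2.1), the constrained program bounds the regret of consistent learners from below (Theorem 5.1).
- **Matching upper bound.** For each notion, an exactly fair learner attains the constrained constant throughout the class. It also has regret $O(\sqrt{kT})$ there, and it stays fair if the class is misspecified (Theorem 6.1).
- **From safety to fairness.** The main tool converts a rule that rarely makes an unjustified choice into an exactly fair one, by occasionally replacing it with an *audit* that cancels its bias (Theorem 6.3).

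The closest work on online fairness is that of Joseph et al. (2016) and Jabbari et al. (2017). They order the action probabilities *conditionally on the history*, outside a failure event of small probability. For bandits, Joseph et al. obtain regret $\tilde O(\sqrt{k^3T})$ and show that order $k^3$ rounds are needed before learning can begin. For MDPs, Jabbari et al. prove an exponential lower bound. The notion of Doroudi et al. averages over the history and allows no failure event, so our bounds do not contradict theirs.

Without fairness, the optimal constants are due to Lai and Robbins (1985), Burnetas and Katehakis (1996) and Graves and Lai (1997). Garivier et al. (2022) attain the optimal constant and $O(\sqrt{kT})$ regret together for bounded rewards. Our learner borrows the estimate, plan and test structure of work on structured problems (Lattimore and Szepesvári, 2017; Combes et al., 2017; Dong and Ma, 2023). The new difficulty is that the test depends on whole trajectory distributions, whereas the selection probabilities of two policies must agree exactly whenever their means do.

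## 2 BACKGROUND

There are $k\ge2$ policies, indexed by $[k]=\{1,\dots,k\}$. Trajectories lie in a compact metric space $\mathcal T$, and the return $R:\mathcal T\to[0,1]$ is continuous and not constant. An *environment* $\nu=(\nu_1,\dots,\nu_k)$ gives the trajectory distribution of each policy. The set $\mathcal E$ of all environments is compact in the weak topology. Prior knowledge is expressed by a closed *class* $\mathcal M\subseteq\mathcal E$.

Write $V_i=\int R\,d\nu_i$, $V^*=\max_iV_i$, $\Delta_i=V^*-V_i$ and $I^*=\{i:\Delta_i=0\}$. Unless another environment is named, these refer to $\nu$. A *coin* of policy $i$ is a Bernoulli$(R(\tau))$ draw with $\tau\sim\nu_i$, so its law is Bernoulli$(V_i)$. This rounding is standard (Schlag, 2008; Agrawal and Goyal, 2012).

### 2.1 LEARNERS AND REGRET

In round $t$, a *learner* uses its past observations and private randomness to choose $A_t\in[k]$. It then observes a fresh trajectory from $\nu_{A_t}$. It is not told the number of rounds. Let
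$$p_t(i)=\Pr\nolimits_\nu(A_t=i),\qquad \mathrm{Reg}_T(\nu)=\sum_{t\le T}\sum_i p_t(i)\Delta_i .$$
A learner is *consistent* on $\mathcal M$ if $\mathrm{Reg}_T(\nu)=o(T^a)$ for all $a>0$ and $\nu\in\mathcal M$.

### 2.2 THE COST OF EXPLORATION

An *alternative* to $\nu$ is a $\lambda\in\mathcal M$ such that $\lambda_i=\nu_i$ for all $i\in I^*$ and $V_j(\lambda)\ge V^*$ for some $j\notin I^*$. It is *strict* if $V_j(\lambda)>V^*$ for some $j$. The Graves–Lai program is
$$c_{\rm free}(\nu)=\inf\Big\{\sum_i\eta_i\Delta_i:\ \eta\in(0,\infty)^k,\ \sum_i\eta_i\,\mathrm{KL}(\nu_i\|\lambda_i)\ge1\text{ for every alternative }\lambda\Big\}.\tag{1}$$
One may read $\eta_i\ln T$ as the number of plays of policy $i$. The coordinates in $I^*$ affect neither the cost nor the constraints. By Pinsker's inequality, every sufficiently large constant vector is feasible.

**Definition 2.1.** An environment $\nu\in\mathcal M$ is *regular* if the following holds. For every $\epsilon>0$ and every alternative $\lambda$ with all $\mathrm{KL}(\nu_i\|\lambda_i)$ finite, there is a strict alternative $\lambda'$ with $\mathrm{KL}(\nu_i\|\lambda'_i)\le \mathrm{KL}(\nu_i\|\lambda_i)+\epsilon$ for all $i$.

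Only the lower bound uses regularity. Section 7 gives conditions for it in bandits and MDPs.

## 3 FAIR ONLINE POLICY SELECTION

**Definition 3.1.** A learner is *fair* if $p_t(i)\ge p_t(j)$ for every $\nu\in\mathcal E$, every $t$, every $i\in I^*$ and every $j$. It is *order-fair* if, for every $\nu\in\mathcal E$ and every $t$, $V_i\ge V_j$ implies $p_t(i)\ge p_t(j)$.

The first notion is Definition 3.1 of Doroudi et al. (2017), applied to each round. They exclude ties, but this makes no difference here. The probability $p_t$ is continuous in total variation, and an arbitrarily small perturbation breaks ties in any prescribed direction.

Both notions range over all of $\mathcal E$. A mistaken modeling assumption may therefore increase regret, but it may not compromise fairness.

## 4 UNFAIRNESS OF STANDARD LEARNERS

### 4.1 EXPLORING AT PREDICTABLE TIMES

Take two policies with different deterministic returns. A deterministic learner that ever explores the worse policy does so with probability one in that round.

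Randomization need not help. Let the returns be $0.1$ and $0$, and run Thompson sampling with independent $N(1,\sigma^2)$ priors and assumed noise variance $\sigma^2$. As $\sigma\to0$, the following happens with probability tending to one. The first two rounds try both policies, leaving posterior means $0.55$ and $0.5$. The third round plays the better policy and lowers its posterior mean to $0.4$. The fourth round then plays the worse policy.

### 4.2 TREATING TIED POLICIES DIFFERENTLY

**Theorem 4.1.** *For a fair learner, $V_i=V_j$ implies $p_t(i)=p_t(j)$ for every $t$, even when $i$ and $j$ are both suboptimal.*

An asymptotically optimal learner for bounded rewards may explore a noisy policy much more than a deterministic policy of the same value. By Theorem 4.1, such a learner must, in some environment and some round, prefer a worse policy to the best one. All proofs are in the Supplementary Material.

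## 5 THE PRICE OF FAIRNESS

Define two more constants by adding constraints to (1):
$$c_{\rm fair}(\nu):\quad V_i=V_j\Rightarrow\eta_i=\eta_j;\qquad\qquad c_{\rm ord}(\nu):\quad V_i\ge V_j\Rightarrow\eta_i\ge\eta_j .$$
Replacing each $\eta_i$ by $\max\{\eta_j:V_j\le V_i\}$ shows that
$$c_{\rm free}\le c_{\rm fair}\le c_{\rm ord}\le(k-1)\,c_{\rm free}.\tag{2}$$
If the suboptimal policies have distinct values, then $c_{\rm fair}=c_{\rm free}$.

**Theorem 5.1.** *Let $\nu\in\mathcal M$ be regular, and let the learner be consistent on $\mathcal M$. Then $\liminf_T\mathrm{Reg}_T(\nu)/\ln T$ is at least $c_{\rm fair}(\nu)$ if the learner is fair, and at least $c_{\rm ord}(\nu)$ if it is order-fair.*

At a fixed horizon, fairness can cost much more than these constants suggest.

**Theorem 5.2.** *Let policy 1 have Bernoulli$(\theta)$ returns with $\theta\in[0,1]$ unknown, and let all other policies have Bernoulli$(1/2)$ returns. For every fair learner and every $T$, some $\theta$ gives regret at least $\min\{T,\sqrt{kT}\}/20$.*

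An unconstrained learner has regret $O(\sqrt T)$ on this class, since it needs only two of the policies. With $k=2^H$, the class describes the action sequences in a combination lock of length $H$, the kind of domain used by Jabbari et al. (2017).

## 6 GUARANTEEING FAIRNESS

**Theorem 6.1.** *For every closed $\mathcal M\subseteq\mathcal E$ there is a fair learner such that, for all $\nu\in\mathcal M$,*
$$\mathrm{Reg}_T(\nu)\le160\sqrt{kT}\quad\text{for all }T,\qquad \limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\nu)}{\ln T}\le c_{\rm fair}(\nu).$$
*There is also an order-fair learner with the same guarantees, with $c_{\rm ord}$ in place of $c_{\rm fair}$.*

By Theorem 5.1, the limit exists and is optimal at every regular environment. By Theorem 5.2, the first bound cannot be improved in general beyond its numerical constant.

### 6.1 RANDOM RESTARTS

A *shortlist* is a nonempty subset of $[k]$. A random shortlist $Z$ is *ordered* if, in every environment,
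$$\Pr(Z=D\cup\{i\})\ge\Pr(Z=D\cup\{j\})\quad\text{whenever }V_i\ge V_j\text{ and }D\subseteq[k]\setminus\{i,j\}.$$

We start from MOSS (Audibert and Bubeck, 2009). On a shortlist of size $a$ with horizon $\ell$, it gives a policy whose $n$ coins have average $\hat\mu_{i,n}$ the index
$$U_i(n)=\hat\mu_{i,n}+2\sqrt{\ln_+(\ell/(an))/n},\qquad U_i(0)=\infty,$$
where $\ln_+=\max\{\ln,0\}$. It plays the largest index, breaking ties by a uniformly random priority order drawn at the start.

The *cumulative* play counts of such rules are monotone, a property used in mechanism design by Babaioff et al. (2015). Restarting on the schedule of reservoir sampling (Vitter, 1985) turns this into a property of each round.

**Algorithm 1** Restarted MOSS on shortlist $D$ with horizon $\ell$

> In each round $t=1,\dots,\ell$: with probability $1/t$, discard the current copy of MOSS and start a new one on $D$ with horizon $\ell$. Then play one step of the current copy.

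**Theorem 6.2.** *Algorithm 1, run with fresh data on an ordered shortlist, is order-fair. On a fixed shortlist that contains an optimal policy, its regret is at most $43\sqrt{k\ell}$ and at most $B(\nu)\ln^2(e\ell)$, where $B(\nu)<\infty$.*

Running it on $[k]$ with doubling horizons already gives a simple order-fair learner with regret at most $150\sqrt{kT}$.

### 6.2 FROM SAFETY TO FAIRNESS

Doroudi et al. (2017) observe that a *safe* rule, which seldom returns a wrong answer, can still be unfair. Suppose that a cheap shortlist $C$ nearly always agrees with an ordered shortlist $G$ that is too expensive to compute. The output $[k]$ plays the role of declining to choose.

**Theorem 6.3.** *Suppose a randomized, possibly adaptive procedure uses at most $n$ trajectories of each policy and outputs shortlists $(C,G)$. Let $\beta(\nu)=\Pr_\nu(C\ne G)$, and let $\rho\in(0,1)$ satisfy $\rho\ge2^{k+1}\sup_{\nu\in\mathcal E}\beta(\nu)$.*

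*Then there is a second procedure, the audit, that uses $kn^2$ fresh trajectories of each policy and has the following property. Let $Z$ be the audit's output with probability $\rho$ and $C$ otherwise, the choice being made independently. For every $\nu\in\mathcal E$ and every shortlist $D\ne[k]$,*
$$\Pr(Z=D)=(1-\rho)\big(\Pr(G=D)+\beta(\nu)\big).\tag{3}$$
*In particular, $Z$ is ordered if $G$ is. The probability that the audit is used and returns something other than $[k]$ is at most $2^k\beta(\nu)$.*

Rare, expensive corrections are familiar from unbiased simulation (Rhee and Glynn, 2015). Here the correction must itself be a probability distribution on every data set. Adding the same mass $\beta(\nu)$ to every shortlist makes it nonnegative. Averaging over subsamples, as in Bernoulli factories (Nacu and Peres, 2005), makes it small enough.

### 6.3 THE LEARNER

Epoch $r=0,1,\dots$ consists of rounds $2^r,\dots,2^{r+1}-1$. For $r\ge3$, put
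$$m_r=\lceil\sqrt r\,\rceil,\qquad\delta_r=r^{-1/8},\qquad\kappa_r=(1+1/\ln r)\ln2 .$$

Fix nested finite Borel partitions $\mathcal P_r$ of $\mathcal T$, with at most $\ln r$ cells and with mesh tending to zero. They exist by compactness, because a partition may be repeated for many epochs. Let $\mathrm{KL}_r$ and $\|\cdot\|_r$ denote divergence and total variation distance on $\mathcal P_r$. Both are nondecreasing in $r$.

Let $\mathcal F_r$ be the set of functions $f:[0,1]\to[1/\ln r,\ln r]$ with Lipschitz constant at most $\ln r$. For the order-fair learner, also require $f$ to be nondecreasing. This is the only difference between the two learners.

A shortlist $D$ is *$\gamma$-separated* in $\lambda$ if $V_i(\lambda)>V_j(\lambda)+\gamma$ for all $i\in D$ and $j\notin D$. Let $\mathrm{Bad}(D,\gamma)$ be the set of $\lambda\in\mathcal M$ in which $D$ is not $\gamma$-separated. A *sweep* plays each policy once, in uniformly random order. The threshold $r_0$ below depends only on $k$ and is specified in Supplementary Material D.

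**Algorithm 2** Epoch $r$ of the fair learner

If $r<r_0$, run Algorithm 1 on $[k]$ for the whole epoch. Otherwise:

1. **Pilot.** Use sweeps to extend three separate samples until each holds $m_r$ trajectories of every policy, with their coins. The first sample gives empirical laws $\hat\nu_i$ and coin averages $\hat V_i$. The second gives coin averages $\tilde V_i$. The *leader* $J$ has the largest coin average in the third, with ties broken uniformly.

2. **Plan.** Put $\hat\Delta_i=\max_j\hat V_j-\hat V_i$ and $\hat I=\{i:\hat\Delta_i\le2\delta_r\}$. Choose $f_r\in\mathcal F_r$ to minimize $\sum_if(\hat V_i)\hat\Delta_i$, to within $1/r$, subject to
$$\sum_if(\hat V_i)\,\mathrm{KL}_r(\xi_i\|\lambda_i)\ge1\tag{4}$$
for all $\lambda\in\mathrm{Bad}(\hat I,\delta_r)$ and all $\xi\in\mathcal E$ with $\max_i\|\xi_i-\hat\nu_i\|_r\le2\delta_r$. If this is infeasible, take $f_r\equiv1$.

3. **Probe.** In each of $r$ rounds, independently, play policy $i$ as a *probe* with probability $\kappa_rf_r(\tilde V_i)/r$. With the remaining probability, play $J$.

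4. **Test.** Let $N_i$ and $\bar\nu_i$ be the number and empirical law of all probes of $i$ so far, in all epochs. Set $C_r=\hat I$ if $\hat V_i>\hat V_j+3\delta_r$ for all $i\in\hat I$, $j\notin\hat I$, and
$$\sum_{i:N_i>0}N_i\,\mathrm{KL}_r(\bar\nu_i\|\lambda_i)\ge r\ln2+\sqrt r\quad\text{for all }\lambda\in\mathrm{Bad}(\hat I,\delta_r).\tag{5}$$
Otherwise set $C_r=[k]$.

5. **Audit.** With probability $r^{-6}$, spend the next $9k^2r^4$ rounds on sweeps and let $Z_r$ be the audit's output. Otherwise, play $J$ in those rounds and set $Z_r=C_r$.

6. **Deploy.** Run Algorithm 1 on $Z_r$ for the rest of the epoch.

Step 5 applies Theorem 6.3, with $n=3r^2$ and $\rho=r^{-6}$, to the pair $(C_r,G_r)$. Here $G_r$ consists of the $|C_r|$ policies with the most successes in $r^2$ fresh coins each, with ties broken by a uniformly random priority order. The learner never computes $G_r$ except inside the audit's simulation. The plan depends on the data through finitely many counts, so a measurable choice of $f_r$ exists.

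## 7 BANDITS AND EPISODIC MDPS

**Corollary 7.1.** *Let $\mathcal T=[0,1]$ or $\{0,1\}$, with $R(\tau)=\tau$ and $\mathcal M=\mathcal E$. Every $\nu$ with $V^*<1$ is regular. For such $\nu$, let $K_j=\inf\{\mathrm{KL}(\nu_j\|\lambda):\int R\,d\lambda\ge V^*\}$. Then*
$$c_{\rm fair}=\sum_{i\notin I^*}\frac{\Delta_i}{\min\{K_j:V_j=V_i\}},\qquad c_{\rm ord}=\sum_{i\notin I^*}\frac{\Delta_i}{\min\{K_j:V_j\le V_i\}} .$$
*For $\mathcal T=\{0,1\}$, both equal the Lai–Robbins constant $\sum_{i\notin I^*}\Delta_i/\mathrm{kl}(V_i,V^*)$, where $\mathrm{kl}$ is the Bernoulli divergence.*

For an example on $[0,1]$, let the best policy have value $1/2$. Give one other policy Bernoulli$(1/2-\Delta)$ returns, and give the remaining $k-2$ the deterministic return $1/2-\Delta$. Their coefficients $K_j$ are $\mathrm{kl}(1/2-\Delta,1/2)\sim2\Delta^2$ and $\ln(1+2\Delta)\sim2\Delta$, respectively. Hence $c_{\rm fair}/c_{\rm free}\to k-1$ as $\Delta\to0$, and the factor in (2) is sharp. In particular, for $k\ge3$, consistent learners that attain the Burnetas–Katehakis constant on all bounded rewards cannot be fair. This applies to the learner of Garivier et al. (2022).

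Order-fairness also has a consequence for incentives. When $\mathcal M=\mathcal E$, relabel the policies uniformly at random before running the order-fair learner, which preserves its guarantees. Under any exchangeable prior on $\nu$,
$$\mathbf E\big[(V_i-V_j)\mathbf 1\{A_t=i\}\big]=\tfrac12\,\mathbf E\big[(V_i-V_j)(p_t(i)-p_t(j))\big]\ge0 .$$
One learner is therefore Bayesian incentive-compatible, in the sense of Mansour et al. (2015), for all exchangeable priors at once.

**Corollary 7.2.** *Fix finite state and action sets and a finite horizon. Let $\mathcal M$ be the class of episodic MDPs with step-dependent transitions and Bernoulli rewards. Let the return be the average reward, and let the candidates be all deterministic Markov policies. This class is closed. Every MDP whose initial-state, transition and reward distributions have full support is regular. At such an MDP, the optimal constants for consistent fair and order-fair learners are $c_{\rm fair}$ and $c_{\rm ord}$.*

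## 8 CONCLUSION

At regular environments, exact fairness in every round has the asymptotic cost of a single restriction: tied policies must be explored equally. Order-fairness has the cost of exploring better policies at least as much as worse ones. Both constants are compatible with $O(\sqrt{kT})$ regret on the class.

Algorithm 1 is easy to run, but Algorithm 2 is not. Its planning and audit steps need not be computationally efficient, and $r_0$ is very large. Theorem 5.2 shows that some delay before structure helps is unavoidable. The shortest possible delay for a given class remains open.

# SUPPLEMENTARY MATERIAL

## A LOWER BOUNDS

*Proof of Theorem 4.1.* Let $\tau_+$ maximize $R$ and let $\tau_-$ minimize it. For $u\in[0,1]$, form $\nu^u$ by mixing a point mass of weight $u$ into each $\nu_l$. Place it at $\tau_+$ for $l\in\{i,j\}$ and at $\tau_-$ otherwise.

Policies $i$ and $j$ have equal value in every $\nu^u$, and both are optimal when $u$ is near 1. For those $u$, fairness gives $p_t(i)=p_t(j)$. Each of the $t-1$ earlier observations has a conditional law that is affine in $u$, so $p_t(i)-p_t(j)$ is a polynomial in $u$. It vanishes on an interval, and hence also at $u=0$. □

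*Proof of Theorem 5.1.* Assume $I^*\ne[k]$, since otherwise the constants are zero. Put $n_i(T)=\sum_{t\le T}p_t(i)$. We begin with the usual change of measure.

Let $\lambda$ be a strict alternative with finite divergences. The laws of the first $T$ rounds under $\nu$ and $\lambda$ have divergence $\sum_in_i(T)\mathrm{KL}(\nu_i\|\lambda_i)$. Let $F$ be the event that policies in $I^*$ are played at most $T/2$ times. The Bretagnolle–Huber inequality gives
$$\Pr\nolimits_\nu(F)+\Pr\nolimits_\lambda(F^c)\ge\tfrac12\exp\Big(-\sum_in_i(T)\mathrm{KL}(\nu_i\|\lambda_i)\Big)$$
(Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1). Every policy in $I^*$ is suboptimal under $\lambda$. Consistency and Markov's inequality therefore make the left side $o(T^{a-1})$ for every $a>0$. Thus
$$\liminf_T\sum_{j\notin I^*}\frac{n_j(T)}{\ln T}\,\mathrm{KL}(\nu_j\|\lambda_j)\ge1.\tag{6}$$

Suppose $c=\liminf_T\mathrm{Reg}_T(\nu)/\ln T$ is finite. Along a subsequence attaining it, $n_j(T)/\ln T\to\eta_j<\infty$ for all $j\notin I^*$, and $\sum_{j\notin I^*}\eta_j\Delta_j=c$. By (6) and regularity, $\eta$ satisfies the constraint in (1) for every alternative with finite divergences.

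Add $\epsilon>0$ to each $\eta_j$, and give the coordinates in $I^*$ a common larger value. The resulting vector is positive, so it also satisfies the constraints with an infinite divergence. If the learner is fair, this vector is constant on ties by Theorem 4.1. If the learner is order-fair, it is ordered by value. Its cost is at most $c+k\epsilon$. Let $\epsilon\to0$. □

*Proof of Theorem 5.2.* At $\theta=1/2$ all policies are optimal, so $p_t(1)=1/k$. Put $\Delta=\frac14\min\{1,\sqrt{k/T}\}$. The divergence between the histories at $\theta=1/2$ and $\theta=1/2+\Delta$ is
$$\frac Tk\,\mathrm{kl}\big(\tfrac12,\tfrac12+\Delta\big)\le\frac Tk\cdot\frac{8\Delta^2}3\le\frac16 .$$
By Pinsker's inequality, their total variation distance is below $0.3$. At $\theta=1/2+\Delta$, the expected fraction of plays of policy 1 is thus at most $1/k+0.3\le0.8$. The regret is at least $T\Delta/5$. □

## B SHORTLISTS AND RESTARTS

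**Lemma B.1.** *Draw $m$ coins of each policy and rank the policies by their successes, breaking ties by a uniformly random priority order. For every $a\in[k]$, the top $a$ policies form an ordered shortlist. If $m\ge1$ and $g_i$ is the probability that $i$ ranks first, then*
$$g_i-g_j\ge(V_i-V_j)/k^2\quad\text{for all }i\in I^*\text{ and all }j.$$

*Proof.* If $V_i=V_j$, the shortlists $D\cup\{i\}$ and $D\cup\{j\}$ are equally likely by symmetry. Raise $V_i$, coupling the coins monotonically. This preserves the event that the shortlist is $D\cup\{i\}$, and it cannot create the event that the shortlist is $D\cup\{j\}$. This proves the first claim.

For the second claim, assume $V_i>V_j$ and let $S_l$ be the success counts. Outcomes with $S_i=S_j$ contribute equally to $g_i$ and $g_j$. For $s>s'$,
$$\Pr(S_i=s',S_j=s)=q^{s-s'}\Pr(S_i=s,S_j=s'),\qquad q=\frac{V_j(1-V_i)}{V_i(1-V_j)}<1 .$$
Exchanging $i$ and $j$ therefore gives
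$$g_i-g_j\ge(1-q)\Pr(S_i>S_j,\ i\text{ ranks first}).$$
Consider the event that the first coin of $i$ is 1, the first coin of $j$ is 0, and $i$ has a maximal count on the last $m-1$ coins. By the first claim, its probability is at least $V_i(1-V_j)/k$. On this event, $S_i>S_j$ and $S_i$ is maximal, so $i$ ranks first with conditional probability at least $1/k$. Finally, $(1-q)V_i(1-V_j)=V_i-V_j$. □

*Proof of Theorem 6.2.* At round $t$, the most recent restart occurred at round $u\le t$ with probability $\frac1u\prod_{v=u+1}^t(1-\frac1v)=\frac1t$. On a fixed shortlist $D$, Algorithm 1 therefore plays $i$ in round $t$ with probability
$$b_t(i,D)=\mathbf E[N_i(t)]/t,\tag{7}$$
where $N_i(t)$ counts the plays of $i$ in the first $t$ steps of MOSS.

**Fairness.** Fix the priority order and the sequence of coins of each policy. Indices do not depend on the round number. Hence the order in which policies other than $i$ are played does not depend on the coins of $i$.

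Now increase some coins of $i$. Whenever the two runs have the same value of $N_i(t)$, the other policies are in identical states, and the index of $i$ is at least as large in the new run. By induction on $t$, $N_i(t)$ cannot decrease. The other policies then receive a prefix of their former sequence of plays, so no other $N_j(t)$ can increase.

Start from $V_i=V_j$, where symmetry applies, and raise $V_i$. For $V_i\ge V_j$, we obtain
$$b_t(i,D)\ge b_t(j,D)\quad(i,j\in D),\qquad b_t(i,D\cup\{i\})\ge b_t(j,D\cup\{j\})\quad(i,j\notin D).$$
Averaging over an ordered shortlist, with $D\cup\{i\}$ paired with $D\cup\{j\}$, proves order-fairness.

**Regret.** We use the decomposition of Garivier et al. (2022). Let $a=|D|$, let $*\in D$ be optimal, and let $Q(t)$ be the regret of MOSS after $t$ steps. If $t\le a$, then $Q(t)\le\sqrt{at}$. Suppose $a<t\le\ell$.

Lemma 9.3 of Lattimore and Szepesvári (2020) concerns averages $\bar X_n$ of independent, centered, 1-subgaussian variables. For $\delta\in(0,1)$ and $x>0$, it states that
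$$\Pr\Big(\exists n\ge1:\ \bar X_n+2\sqrt{\ln_+(1/(n\delta))/n}\le-x\Big)\le15\delta/x^2 .$$
Thus $Y=(V^*-\min_{1\le n\le\ell}U_*(n))_+$ satisfies $\Pr(Y\ge x)\le15a/(\ell x^2)$, and $\mathbf EY\le8\sqrt{a/\ell}$.

Put $\epsilon=\sqrt{a/t}$ and $w(x)=2\sqrt{\ln_+(\ell/(ax))/x}$. If policy $i$ is played after $n\ge1$ earlier plays, then
$$\Delta_i\le Y+U_i(n)-V_i\le Y+\epsilon+(\hat\mu_{i,n}-V_i-\epsilon)_++w(n).$$
Each pair $(i,n)$ occurs at most once. Hoeffding's inequality gives
$$\sum_{n\ge1}\mathbf E(\hat\mu_{i,n}-V_i-\epsilon)_+\le\int_\epsilon^\infty\frac{dx}{2x^2}=\frac1{2\epsilon}.$$
Since $w$ is nonincreasing and $\int_0^1\sqrt{\ln(1/u)/u}\,du=\sqrt{2\pi}$, the terms $w(n)$ sum to at most
$$a\int_0^{t/a}w(x)\,dx\le2\sqrt{at}\,\big(2\sqrt{\ln(\ell/t)}+\sqrt{2\pi}\big).$$
Including the first $a$ steps, we get $Q(t)\le\sqrt{at}\,\big(16+4\sqrt{\ln(\ell/t)}\big)$. By (7), the regret of Algorithm 1 is
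$$\sum_{t\le\ell}Q(t)/t\le(32+4\sqrt{2\pi})\sqrt{a\ell}\le43\sqrt{k\ell}.$$

For the other bound, assume $\ell>a$, the remaining case being trivial. A repeated play of a suboptimal $i$ requires $Y\ge\Delta_i/2$ or $U_i(n)>V_i+\Delta_i/2$. For $n>64\Delta_i^{-2}\ln\ell$, the second event has probability at most $e^{-n\Delta_i^2/8}$. Hence
$$\mathbf EN_i(\ell)\le1+(60a+64\ln\ell+8)/\Delta_i^2 .$$
The claim follows from $\sum_{t\le\ell}Q(t)/t\le Q(\ell)\ln(e\ell)$. □

## C THE AUDIT

*Proof of Theorem 6.3.* Represent $(C,G)$ as a function of an independent seed and a $k\times n$ array whose $i$th row is sampled independently from $\nu_i$. For each shortlist $D$, let
$$\psi_D=\mathbf 1\{G=D\}+\mathbf 1\{C\ne G\}-\mathbf 1\{C=D\}.$$
Then $\psi_D\ge0$ and $\sum_D\psi_D=(2^k-1)\mathbf 1\{C\ne G\}$.

The audit collects $N=kn^2$ trajectories of each policy. Given these data, let $\hat\psi_D$ be the expectation of $\psi_D$ when the seed is random and each row is drawn *without replacement* from the corresponding $N$ trajectories. Unconditionally, this array has the original distribution, so $\mathbf E\hat\psi_D=\mathbf E_\nu\psi_D$.

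We compare with sampling with replacement, as in Diaconis and Freedman (1980). Drawing with replacement runs the procedure in the empirical environment, which belongs to $\mathcal E$. No row repeats an index with probability at least $1-k\binom n2/N\ge1/2$. Conditioned on that event, the draws are without replacement. Therefore, for *every* data set,
$$\sum_D\hat\psi_D\le2^k\cdot2\sup_{\nu\in\mathcal E}\beta(\nu)\le\rho .$$
The audit can thus return each $D\ne[k]$ with probability $(1-\rho)\hat\psi_D/\rho$, and return $[k]$ otherwise. For $D\ne[k]$,
$$\Pr(Z=D)=(1-\rho)\big(\Pr(C=D)+\mathbf E_\nu\psi_D\big),$$
which is (3). The definition of an ordered shortlist compares only proper subsets of $[k]$, so $Z$ is ordered if $G$ is. Summing $(1-\rho)\mathbf E_\nu\psi_D$ over $D$ gives the last claim. □

## D PROOF OF THEOREM 6.1

Choose $r_0\ge3$ so that all $r\ge r_0$ satisfy:

- (a) $4k^2\ln r\le r$;
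- (b) $3km_r+r+9k^2r^4\le2^{r/2}$;
- (c) $2^{k+3}k\,e^{-r^{1/4}}\le r^{-6}$;
- (d) $(r^2+1)^{k\ln r}e^{-\sqrt r}+2^{r+1}k\,e^{-r^{7/4}/2}\le2^{-k-1}r^{-2}$.

Since $\kappa_r<2$, condition (a) makes the total probing probability at most $1/2$. By (b), Steps 1–5 fit in the epoch.

We may regard each pilot sample, the probes, each audit and each deployment as reading its own independent sequence of trajectories for each policy. Observations from plays of the leader are discarded.

### D.1 THE AUDIT IS WELL DEFINED

The shortlist $C_r$ depends only on the first two pilot samples, the probes and private randomness. Generating $(C_r,G_r)$ therefore takes at most $2m_r+2r^2\le3r^2$ trajectories per policy. Since $|C_r|$ is independent of the coins that rank the policies in $G_r$, Lemma B.1 shows that $G_r$ is ordered.

Let $W_r$ be the event that $C_r$ is not $\delta_r$-separated in $\nu$. Outside $W_r$, we have $G_r=C_r$ whenever all its coin averages are within $\delta_r/2$ of their means. Hence
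$$\beta_r(\nu):=\Pr(C_r\ne G_r)\le\Pr(W_r)+2k\,e^{-r^{7/4}/2}.\tag{8}$$

In any environment, the first condition in Step 4 implies that $W_r$ can occur only if some $|\hat V_i-V_i|>\delta_r$. This has probability at most $2ke^{-2r^{1/4}}$. Thus $\sup_{\mathcal E}\beta_r\le4ke^{-r^{1/4}}$, and (c) gives the hypothesis of Theorem 6.3. It follows that $Z_r$ is ordered.

Inside the class, the error is much smaller. If $\nu\in\mathcal M$, then $W_r$ implies (5) with $\lambda=\nu$. The counts $N_i\le r^2$ are independent of the probe trajectories. Given the counts, the empirical laws on $\mathcal P_r$ take at most $(r^2+1)^{k\ln r}$ joint values. Each value $\xi$ has probability at most $\exp(-\sum_iN_i\mathrm{KL}_r(\xi_i\|\nu_i))$, by the usual multinomial bound. So
$$\Pr(W_r)\le(r^2+1)^{k\ln r}\,2^{-r}e^{-\sqrt r}.$$
By (8) and (d), both $\Pr(W_r)$ and $\beta_r(\nu)$ are at most $2^{-r-k-1}r^{-2}$. A separated shortlist contains $I^*$. The last claim of Theorem 6.3 now gives
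$$\Pr(Z_r\cap I^*=\emptyset)\le\Pr(W_r)+2^k\beta_r(\nu)\le2^{-r}r^{-2}\qquad(\nu\in\mathcal M).\tag{9}$$

### D.2 EVERY ROUND IS FAIR

Fix any $\nu\in\mathcal E$. The step to which a round belongs is deterministic. Let $g$ be the law of the leader, which is ordered by value by Lemma B.1.

A pilot round is uniform. An audit round has $p_t(i)=r^{-6}/k+(1-r^{-6})g_i$. Deployment rounds and the early epochs are covered by Theorem 6.2. All of these rounds are order-fair.

For a probing round, define
$$h(v)=\frac{\kappa_r}r\,\mathbf E\,f_r(X_v/m_r),$$
where $X_v\sim\mathrm{Bin}(m_r,v)$ is independent of $f_r$. The function $h$ depends on $\nu$, but it is the same for all policies. Independence of the three pilot samples gives
$$p_t(i)=h(V_i)+\Big(1-\sum_lh(V_l)\Big)g_i .$$

For the order-fair learner, $f_r$ is nondecreasing. So is $h$, and the round is order-fair.

For the fair learner, couple the variables $X_v$ monotonically in $v$. This shows that $h$ has Lipschitz constant at most $\kappa_r\ln r/r\le1/(2k^2)$. For $i\in I^*$, Lemma B.1 then gives
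$$p_t(i)-p_t(j)\ge-\frac{V_i-V_j}{2k^2}+\frac12\cdot\frac{V_i-V_j}{k^2}=0 .$$

### D.3 WORST-CASE REGRET

Let $\nu\in\mathcal M$. By (b), Theorem 6.2 and (9), the regret in epoch $r$ is at most
$$2^{r/2}+43\sqrt{k2^r}+1\le45\sqrt{k2^r}.$$
This bound also holds for $r<r_0$. Summing over $r\le\log_2T$ gives $\mathrm{Reg}_T(\nu)\le160\sqrt{kT}$.

### D.4 THE PLAN APPROACHES THE OPTIMAL COST

Fix $\nu\in\mathcal M$ with $I^*\ne[k]$, since otherwise the regret is zero. Let $c$ denote $c_{\rm fair}(\nu)$ or $c_{\rm ord}(\nu)$, according to the learner.

Let $E_r$ be the event that, in epoch $r$, the quantities $|\hat V_i-V_i|$, $|\tilde V_i-V_i|$ and $\|\hat\nu_i-\nu_i\|_r$ are at most $\delta_r$ for every $i$. There are at most $2^{\ln r}\le r$ unions of cells of $\mathcal P_r$, so Hoeffding's inequality gives
$$\Pr(E_r^c)\le5kr\,e^{-2r^{1/4}}.\tag{10}$$

**Lemma D.1.** *Let $\epsilon>0$. For all sufficiently large $r$, the following hold on $E_r$: $\hat I=I^*$, the first condition in Step 4 is met, the planning problem is feasible, and $\sum_if_r(\tilde V_i)\Delta_i\le c+\epsilon$.*

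*Proof.* The first two claims hold once $5\delta_r$ is smaller than every positive $\Delta_i$. For the others, we use the fact that KL is jointly lower semicontinuous under weak convergence (Dupuis and Ellis, 1997, Lemma 1.4.3).

Take $\eta$ feasible for the program defining $c$, with cost below $c+\epsilon/2$. After scaling it up slightly, we may assume that its divergence constraints hold with right side $1+2\alpha$ for some $\alpha>0$, and that the same cost bound holds.

For $K\ge\max_i\eta_i$, let $f^K$ be the piecewise linear function with $f^K(V_j)=\eta_j$ for $j\notin I^*$ and $f^K(V^*)=K$, extended constantly beyond the extreme values. It is well defined because $\eta$ is constant on ties. It is nondecreasing in the order-fair case.

We claim that, for some $K$,
$$\sum_if^K(V_i)\,\mathrm{KL}(\nu_i\|\lambda_i)>1+\alpha\quad\text{for all }\lambda\in\mathrm{Bad}(I^*,0).\tag{11}$$
Otherwise, choose violating environments $\lambda^K$ with $K\to\infty$. By compactness, a subsequence converges to some $\lambda\in\mathrm{Bad}(I^*,0)$. For $i\in I^*$ we have $\mathrm{KL}(\nu_i\|\lambda^K_i)\le(1+\alpha)/K$, so $\lambda_i=\nu_i$. Thus $\lambda$ is an alternative. Lower semicontinuity gives $\sum_j\eta_j\mathrm{KL}(\nu_j\|\lambda_j)\le1+\alpha$, a contradiction.

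Fix such a $K$ and write $f=f^K$. Then $f\in\mathcal F_r$ for large $r$. We next claim that, for large $r$, $f$ satisfies (4) everywhere on $E_r$. Otherwise, along a sequence $r\to\infty$, there are numbers $v^r_i\to V_i$, environments $\xi^r$ with $\|\xi^r_i-\nu_i\|_r\le3\delta_r$, and $\lambda^r\in\mathrm{Bad}(I^*,\delta_r)$ such that
$$\sum_if(v^r_i)\,\mathrm{KL}_r(\xi^r_i\|\lambda^r_i)<1 .$$
Pass to a subsequence with $\lambda^r\to\lambda\in\mathrm{Bad}(I^*,0)$. Move the mass of each cell of $\mathcal P_r$ to a representative point of that cell. This turns $\mathrm{KL}_r$ into KL. Since the mesh tends to zero, the resulting measures converge weakly to $\nu_i$ and $\lambda_i$, respectively. Lower semicontinuity gives $\sum_if(V_i)\mathrm{KL}(\nu_i\|\lambda_i)\le1$, contradicting (11).

Finally, on $E_r$, every $\phi\in\mathcal F_r$ satisfies
$$\Big|\sum_i\big(\phi(\hat V_i)\hat\Delta_i-\phi(V_i)\Delta_i\big)\Big|\le3k\delta_r\ln r,\qquad\Big|\sum_i\big(\phi(\tilde V_i)-\phi(V_i)\big)\Delta_i\Big|\le k\delta_r\ln r .$$
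Comparing $f_r$ with the feasible function $f$ gives
$$\sum_if_r(\tilde V_i)\Delta_i\le c+\epsilon/2+1/r+7k\delta_r\ln r,$$
which is at most $c+\epsilon$ for large $r$. □

### D.5 THE TEST ACCEPTS

Call a sequence *negligible* if it decays faster than every power of $r$.

**Lemma D.2.** *The probability $\Pr(C_r\ne I^*)$ is negligible.*

*Proof.* Put $u=1/\ln^2r$, and let $\mathcal S$ be the set of integers in $[ur,r]$. Then $|\mathcal S|\ge(1-u)r$. By (10), the complement of $\bigcap_{s\in\mathcal S}E_s$ has negligible probability. Condition on pilot samples in this intersection, and take $r$ large enough that Lemma D.1 applies to every $s\in\mathcal S$. A second subscript will indicate the epoch of a pilot estimate.

The number of probes of $i$ in these epochs is a sum of independent indicators with mean
$$M_i=\sum_{s\in\mathcal S}\kappa_sf_s(\tilde V_{i,s})\ge\frac{|\mathcal S|\ln2}{\ln r}.$$
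By the Chernoff bound, $N_i\ge(1-u)M_i$ except with probability at most $e^{-u^2M_i/2}$. Given such counts, $\|\bar\nu_i-\nu_i\|_r\le\delta_r$ except with probability at most $re^{-2N_i\delta_r^2}$. Both exceptions are negligible, so assume that neither occurs for any $i$.

The Lipschitz bound and the lower bound on $f_s$ give, for large $r$,
$$f_s(\tilde V_{i,s})\ge(1-2\delta_s\ln^2s)\,f_s(\hat V_{i,s})\ge(1-u)\,f_s(\hat V_{i,s}).$$
For each $s\in\mathcal S$, we also have $\|\bar\nu_i-\hat\nu_{i,s}\|_s\le2\delta_s$ and $\mathrm{Bad}(I^*,\delta_r)\subseteq\mathrm{Bad}(I^*,\delta_s)$. Constraint (4) from epoch $s$ therefore applies with $\xi=\bar\nu$. Since $\mathrm{KL}_r\ge\mathrm{KL}_s$ and $\kappa_s\ge\kappa_r$, every $\lambda\in\mathrm{Bad}(I^*,\delta_r)$ satisfies
$$\begin{aligned}\sum_iN_i\,\mathrm{KL}_r(\bar\nu_i\|\lambda_i)&\ge(1-u)^2\kappa_r\sum_{s\in\mathcal S}\sum_if_s(\hat V_{i,s})\,\mathrm{KL}_s(\bar\nu_i\|\lambda_i)\\&\ge(1-u)^3\Big(1+\frac1{\ln r}\Big)r\ln2 .\end{aligned}$$
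For large $r$, this exceeds $r\ln2+\sqrt r$. Both conditions in Step 4 then hold, and $C_r=I^*$. □

### D.6 ASYMPTOTIC REGRET

We sum the expected regret over epochs $r\le\log_2T$.

- Epochs before $r_0$ contribute $O(1)$, and pilot rounds contribute $O(\sqrt{\ln T})$.
- The leader is suboptimal with negligible probability, by Hoeffding's inequality. It is played $O(r^4)$ times in epoch $r$, so these plays contribute $O(1)$.
- Audit sweeps contribute at most $\sum_rr^{-6}\cdot9k^2r^4=O(1)$.
- Deployment costs nothing if $Z_r=I^*$. By Lemma D.2, $\Pr(Z_r\ne I^*)=O(r^{-6})$. If $Z_r$ contains an optimal policy, Theorem 6.2 bounds the cost by $O(r^2)$. By (9), the remaining case contributes at most $r^{-2}$. Deployment thus contributes $O(1)$.
- By Lemma D.1 and (10), the probes in each sufficiently late epoch $r$ cost at most
$$\kappa_r\big(c+\epsilon+k\ln r\cdot\Pr(E_r^c)\big)=(c+\epsilon+o(1))\ln2 .$$

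Hence $\limsup_T\mathrm{Reg}_T(\nu)/\ln T\le c+\epsilon$ for every $\epsilon>0$. This proves Theorem 6.1. □

## E PROOFS OF THE COROLLARIES

*Proof of Corollary 7.1.* Let $\lambda$ be an alternative with $V_j(\lambda)\ge V^*$ and $j\notin I^*$. Mix a point mass at 1, with weight $u>0$, into $\lambda_j$. Since $V^*<1$, the result is a strict alternative. Its divergence increases by at most $-\ln(1-u)$, which proves regularity.

An alternative need change only one suboptimal policy. The constraints in (1) therefore reduce to $\eta_jK_j\ge1$ for $j\notin I^*$, where $0<K_j<\infty$. Taking the smallest such vector that is constant on ties, or ordered by value, gives the two formulas. On $\{0,1\}$, we have $K_j=\mathrm{kl}(V_j,V^*)$, which decreases in $V_j$ below $V^*$. Both minima then equal $K_i$. □

*Proof of Corollary 7.2.* The class is a continuous image of a compact parameter set, so it is closed.

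Let $\nu$ have full support. Every policy reaches every state at every step with positive probability. A policy is therefore optimal exactly when it takes an optimal action at every state and step.

Let $\lambda$ be an alternative with finite divergences, and let $j\notin I^*$ satisfy $V_j(\lambda)\ge V^*$. Finiteness implies that $\lambda$ also has full support. At some state and step, $j$ takes an action that no policy in $I^*$ takes. Slightly increase the mean reward of that action in $\lambda$. This strictly increases the value of $j$, leaves the trajectory laws of $I^*$ unchanged, and changes the divergences continuously. Hence $\nu$ is regular, and Theorems 5.1 and 6.1 apply. □
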